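\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Vocab}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\sg}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
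\DeclareMathOperator{\tr}{tr}

\title{The Dominant Fisher Eigenvalue as the Threshold\\
for Lossless Sampling from Quantized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a randomly quantized autoregressive network can generate
text whose law, averaged over the quantizer's seed, is that of the
full-precision network. Let $\sigma$ be the quantization noise level,
and let $F_{1:T}$ be the Fisher Information Matrix (FIM) accumulated
over $T$ tokens. Our principal result is a sampler that succeeds when
$\sigma^2\lmax(F_{1:T})$ stays below $1$ (Theorem~\ref{thm:main}). It
applies to deep analytic networks, including transformers, with every
weight quantized. It holds for $T$ up to $(\sigma\kappa)^{-4}$, within
logarithmic factors, where $\kappa$ measures the sensitivity of the
network's internal units. The parameter count enters only through
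those logarithms. Neither the threshold $1$ nor the exponent $4$ can be
improved. For a single token, one forward pass in complex arithmetic
has total variation error doubly exponentially small in the bit-width
$q$. Thus $\frac12\log_2\log n+O(1)$ bits per weight suffice for a
class of bounded-depth transformers of width $n$, on which ordinary
sampling from the same stored weights can require
$\frac14\log_2n-O(1)$. Finally, we prove lower bounds for arbitrary
quantizers. Already for a high-dimensional logistic unit, the best
possible error is $\exp(-\Theta(4^q))$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The FIM measures how strongly a model's predictions respond to its
weights, and so it is a natural tool for studying quantization. It
usually enters through its trace. Independent weight errors of variance
$\sigma^2$ cost $\frac12\sigma^2\tr F$ in Kullback--Leibler divergence,
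to second order, and trace statistics are used to allocate bits
\cite{hawq}. Recent empirical work aims to preserve a language model's
whole output distribution, by choosing the bit-widths \cite{slq} or by
retuning the sampling temperature \cite{tempquant}.

Alekberli and Karimov \cite{source} study a different statistic. They
track the dominant eigenvalue of the per-token FIM during generation,
and ask how a threshold on it should depend on the precision of the
weights. They connect eigenvalue, threshold and bit-width by an
explicitly heuristic argument, and recommend empirical calibration.

This paper identifies a question to which such a threshold is the exact
answer. We treat the stored weights as a noisy observation of the true
weights, and allow the sampler to process that observation in any way.
How long can it reproduce the law of the full-precision model? We show
that the observation is a budget of $\sigma^{-2}$ units of Fisher
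information in every direction, and that each token spends its own FIM.
The budget therefore lasts until the dominant eigenvalue of the running
sum reaches $\sigma^{-2}$.

In statistical terms this is a comparison of experiments. For linear
Gaussian experiments, comparison is decided by the order of the
information matrices \cite{ht}. Local asymptotic normality extends this
to regular models of fixed dimension \cite{lecam}. The closest
high-accuracy result we know is that of Lou, Bresler and Pananjady
\cite{lbp}. They convert a scalar Gaussian observation into a draw from
another scalar family, with error $\eps$, at a cost of
$\operatorname{polylog}(1/\eps)$ in signal-to-noise ratio. These results
do not reach a quantized network. There the parameters far outnumber
the tokens, the model is nonlinear, and the weight error is a constant
fraction of the weights themselves. In particular the stored network
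need not be a consistent pilot estimate of the true one
(Remark~\ref{rem:plugin}).

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We show that wide networks with arbitrary bounded-norm weights
are analytic on large discs in random \emph{complex} directions of
weight space. This gives a one-pass sampler with doubly exponentially
small error (Section~\ref{sec:complex}).
\item We construct a sampler that works up to the threshold
$\sigma^2\lmax(F_{1:T})=1$ (Theorem~\ref{thm:main}). For weights in an
interval of length $R$, error $\eps$ is reached with
\[
 \tfrac12\log_2\Bigl(R^2\max\bigl\{\lmax(F_{1:T}),\,
 \kappa^2\sqrt T\bigr\}\Bigr)
 +O\Bigl(\log\log\frac{T\cdot\text{network size}}{\eps}\Bigr)
\]
bits per weight (Corollary~\ref{cor:bits}).
\item We show that the constant $1$ is sharp, and that the term
$\kappa^2\sqrt T$ reflects a second obstruction which the FIM does not
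detect (Section~\ref{sec:sharp}).
\item We show that no quantizer, scalar or vector, improves on the
doubly exponential rate or on the leading term $\frac12\log_2\lmax$ in
the worst case (Section~\ref{sec:codes}).
\end{enumerate}

Several ingredients are borrowed. Cancelling Gaussian measurement error
with imaginary noise is due to Stefanski \cite{stefanski}. The quantizer
is that of Wilson \cite{wilson} and Hegazy et al.\ \cite{hegazy}.
Lemma~\ref{lem:budget} is a matrix form of a simulation argument used
for Gaussian differential privacy \cite{st}. Drawing a bit from a
Brownian exit is Skorokhod's embedding. A link between analyticity and
exponentially accurate simulation appears in Nacu and Peres \cite{np}.

\subsection{Motivation and Application: A Runtime Gauge of Precision}

For the monitoring problem of \cite{source}, our results suggest the
statistic $\sigma^2\lmax(F_1+\dots+F_t)$. It is the fraction of the
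stored precision consumed by the first $t$ tokens, and its critical
value is $1$ with no calibration. The sampler maintains an observable
counterpart, the cost matrix of Lemma~\ref{lem:budget}, so it knows
when its budget has run out. The statistic concerns fidelity to the
full-precision model, and says nothing about whether that model is
right.

We do not use the eigenvalue inflation bound of \cite{source}, which
needs further hypotheses. For a Bernoulli model with logit $\theta=0$,
uniform noise of step $\Delta$ lowers the expected Fisher information
from $\frac14$ to $\frac14-\Delta^2/192+O(\Delta^4)$.

\section{Preliminaries}
\label{sec:prelim}

A model with weights $\theta\in\mathbb R^d$ has next-token law
$p_\theta(v\mid x)\propto\exp z_v(\theta;x)$ on a finite vocabulary
$\Vocab$, with $|\Vocab|\ge2$. We fix a prompt and a length $T$. A
\emph{prefix} is the prompt followed by fewer than $T$ tokens, and
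$P_\theta$ is the law of the $T$ generated tokens. The logits are also
evaluated at $w\in\mathbb C^d$, by the same formulas; an undefined
quantity is set to $0$.

The pairing $\ip ab=\sum_ia_ib_i$ is bilinear, and $\norm\cdot$ is the
Euclidean norm on vectors. A \emph{complex Gaussian} is $\zeta=g+ig'$,
where $g,g'\sim N(0,I_d)$ are independent. Its law is invariant under
$\zeta\mapsto e^{i\phi}\zeta$. We write $\sg(a)=1/(1+e^{-a})$. Unless
stated otherwise, $c$, $C$ and implied constants are absolute.

\begin{definition}[Accumulated FIM]
Along the generated text, let
\[
 F_t=\E_{v\sim p_\theta(\cdot\mid x_{<t})}\bigl[
 \nabla\log p_\theta(v\mid x_{<t})\,
 \nabla\log p_\theta(v\mid x_{<t})^{\top}\bigr],
 \qquad F_{1:t}=F_1+\dots+F_t .
\]
These are random matrices under $P_\theta$.
\end{definition}

The shifted layered quantizer
\cite{wilson}, \cite[Proposition~2]{hegazy} uses a seed shared by
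encoder and decoder. It encodes a number from an interval of length $R$
using at most $2+R/(2\sigma\sqrt{\ln4})$ values, and its reconstruction
error is exactly $N(0,\sigma^2)$. For $q\ge2$ and $\sigma=R/(2^q-1)$
this takes at most $q$ bits.

\begin{definition}[Quantized copy and sampler]
\label{def:sampler}
The \emph{$q$-bit copy} of $\theta$ is $Z\sim N(\theta,\sigma^2I)$, with
$\sigma=R/(2^q-1)$. A \emph{sampler} is a randomized map from $Z$ and
the prompt to a text. Its \emph{error} at $\theta$ is the total
variation distance between $P_\theta$ and the law of its output,
averaged over $Z$.
\end{definition}

The quantizer does not see the prompt. Error at most $\eps$ means that
every $[0,1]$-valued score of the response has its full-precision
expectation, to within $\eps$.

\begin{definition}[Stability]
\label{def:stable}
A subset of $\mathbb C^d$ is \emph{safe} for a prefix $x$ if every logit
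is holomorphic near it and satisfies on it
\[
 |z_v(w;x)-z_v(\theta;x)|\le\tfrac12,\qquad
 \norm{\nabla z_v(w;x)}\le\kappa .
\]
A vector $\zeta$ is \emph{$s$-safe} if the disc
$\{\theta+\omega\zeta:\omega\in\mathbb C,\ |\omega|\le s\}$ is safe. The
model is \emph{$(\kappa,N)$-stable} at $\theta$, where $N\ge1$, if for
every prefix the complex ball of radius $1/\kappa$ about $\theta$ is
safe and a complex Gaussian satisfies
\[
 \PP(\zeta\text{ is not $s$-safe})\le Ne^{-1/(\kappa s)^2}
 \qquad\text{for all }s>0 .
\]
\end{definition}

Stability is needed only at the true weights, and we verify it in
Section~\ref{sec:complex}.

We will describe samplers as algorithms that query $\theta$. A
\emph{query} chooses $b\in\mathbb R^d$ and observes
$X_t=t\ip b\theta+B_t$ up to a stopping time $\tau$, where $B$ is a
fresh Brownian motion. Its \emph{cost} is the matrix $\tau bb^\top$. A
fresh copy $N(\theta,s^2I)$ is obtained from $d$ queries of total cost
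$s^{-2}I$.

\begin{lemma}[Information budget]
\label{lem:budget}
Any adaptive algorithm making almost surely finitely many queries can
be simulated exactly from $Z\sim N(\theta,\sigma^2I)$, up to the moment
when its total cost ceases to be $\preceq\sigma^{-2}I$.
\end{lemma}

\begin{proof}
We maintain the remaining budget $\Pi\succeq0$ and a vector $S$ whose
law, given the algorithm's history, is $N(\Pi\theta,\Pi)$. Initially
$\Pi=\sigma^{-2}I$ and $S=\Pi Z$.

Given a query $b\ne0$, let $t^*$ be the largest time for which
$\Pi'=\Pi-t^*bb^\top\succeq0$. Consider the path $X$ on $[0,t^*]$
together with an independent $S'\sim N(\Pi'\theta,\Pi')$. Their joint
density relative to $\theta=0$ is
$\exp(\ip\theta{bX_{t^*}+S'}-\frac12\theta^\top\Pi\theta)$. Hence
$bX_{t^*}+S'\sim N(\Pi\theta,\Pi)$ is sufficient, and $(X,S')$ can be
generated from $S$ without knowing $\theta$.

Reveal $X$ up to time $\tau$, and halt if $\tau>t^*$. Otherwise replace
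$S$ by $S'+b(X_{t^*}-X_\tau)$ and $\Pi$ by $\Pi-\tau bb^\top$. The
strong Markov property restores the invariant.
\end{proof}

\section{Evaluating a Network at Complex Weights}
\label{sec:complex}

Under real weight noise, each unit of a network acquires a drift given
by its Laplacian, and this drift can grow with the width. Under complex
noise a holomorphic unit has no drift. Only its gradient matters.

\begin{proposition}[A criterion for stability]
\label{prop:criterion}
Let $\theta$ consist of at most $N$ matrices, each with at most $n$ rows
and columns, and let $\kappa\ge8\sqrt n$. Suppose that for each prefix
there are an open set $\Omega\subset\mathbb C^d$ containing $\theta$ and
at most $N$ functions $f_j$, holomorphic near $\overline\Omega$ and
including the doubled logits, such that:
\begin{enumerate}[label=(\alph*)]
\item $|f_j-f_j(\theta)|\le1$ and $\norm{\nabla f_j}\le\kappa$ on
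$\Omega$;
\item at every point of $\partial\Omega$, either some
$|f_j-f_j(\theta)|=1$ or some matrix has moved by at least $1$ in
operator norm.
\end{enumerate}
Then the model is $(4\kappa,50Nd)$-stable at $\theta$.
\end{proposition}

\begin{proof}
The set $\Omega$ is safe. A segment from $\theta$ of length less than
$1/\kappa$ cannot reach $\partial\Omega$, which gives the ball.

For the discs we may assume $s\kappa\le1$. Let $B_t$ be a complex
Brownian motion with $B_1=\zeta$. Let $\tau$ be the first time at which
$\{\theta+\omega B_t:|\omega|\le s\}$ is not contained in $\Omega$.

A standard real Gaussian matrix with at most $n$ rows and columns has
operator norm above $2\sqrt n+r$ with probability at most $e^{-r^2/2}$.
Combine this with L\'evy's maximal inequality, and bound the $2d$ real
coordinates of $B_t$ separately. Outside an event of probability
$4Ne^{-2/(s\kappa)^2}+4de^{-1/(2s^2\kappa^2)}$, for all $t\le1$ every
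matrix in $sB_t$ has operator norm less than $1$, and
$s\kappa\norm{B_t}\le\sqrt{2d}$.

Suppose this holds and $\tau\le1$. By (b) and the maximum principle,
some $f_j(\theta+se^{i\phi}B_\tau)-f_j(\theta)$ has modulus $1$. This
function of $\phi$ is $\sqrt{2d}$-Lipschitz. So it has modulus at least
$\frac12$ at one of at most $10\sqrt d$ fixed, equally spaced angles.

For fixed $j$ and $\phi$, It\^o's formula and holomorphy show that the
real and imaginary parts of $f_j(\theta+se^{i\phi}B_{t\wedge\tau})$ are
martingales, with quadratic variation at most $s^2\kappa^2t$. A
deviation of modulus $\frac12$ by time $1$ therefore has probability at
most $4e^{-1/(4s\kappa)^2}$. A union bound completes the proof.
\end{proof}

\begin{corollary}[Wide transformers are stable]
\label{cor:wide}
Fix $K\ge1$. Suppose each weight matrix has at most $n$ rows and columns
and operator norm at most $K$, where each embedding or unembedding
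vector counts as a one-row matrix. The state at each position starts as
$\sqrt n$ times an embedding vector. The logits are the inner products
of a final state with the unembedding vectors. In between, the network
applies at most $K$ of the following operations, each at all positions:
\begin{itemize}
\item multiplication by a weight matrix, or by a fixed matrix of norm at
most $K$;
\item addition of two states;
\item a coordinatewise activation $\varphi$, holomorphic near the strip
$|\Im a|\le1$, with $|\varphi(0)|\le K$ and $|\varphi'|\le K$ there
(for example SiLU, GELU or $\tanh$);
\item normalization $h\mapsto h/(K^{-1}+\ip hh/n)^{1/2}$;
\item an attention head
$\sum_j\operatorname{softmax}_j(\ip{h_i}{h'_j}/n)\,h''_j$.
\end{itemize}
Then the model is $(C_K\sqrt n,N)$-stable, with $N$ polynomial in $n$,
$|\Vocab|$ and the context length.
\end{corollary}

\begin{proof}
Take as the $f_j$ the inputs to the activations, the doubled attention
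scores, the doubled logits, and $2K\ip hh/n$ for each normalized state.
Let $\Omega$ be the set on which every matrix has moved by less than $1$
in operator norm and, in order of evaluation, every $f_j$ has moved by
less than $1$.

On $\overline\Omega$, the activation inputs lie in the strip, and
$K^{-1}+\ip hh/n$ has real part at least $1/(2K)$. The attention scores
have imaginary parts at most $\frac12$ in modulus, so the attention
weights have $\ell^1$ norm at most $2$. All operations are therefore
holomorphic near $\overline\Omega$.

By induction, every state has norm $O_K(\sqrt n)$, and so does its
derivative in any unit direction of weight space. For products, use
$\partial(Wh)=(\partial W)h+W\partial h$. Sums and activations are
immediate. Each scalar $\ip h{h'}/n$ has derivative $O_K(1)$. This
handles normalization, and it bounds the $\ell^1$ norm of the derivative
of the attention weights by $O_K(1)$, which handles attention. Hence
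$\norm{\nabla f_j}=O_K(\sqrt n)$, and Proposition~\ref{prop:criterion}
applies.
\end{proof}

When the weights have the usual range $R=O(n^{-1/2})$, it follows that
$\sigma\kappa=O_K(2^{-q})$ at every width.

\begin{theorem}[One token in one pass]
\label{thm:one}
Let the model be $(\kappa,N)$-stable at $\theta$. Draw $g'\sim N(0,I)$
and evaluate the network at $W=Z+i\sigma g'$. Sample a token from
$\Re p_W(\cdot\mid x)$ if this is a probability vector, and arbitrarily
otherwise. The error is at most
\[
 N\exp\bigl(-1/(\kappa\sigma)^2\bigr)
 =N\exp\bigl(-(2^q-1)^2/(R\kappa)^2\bigr).
\]
\end{theorem}

\begin{proof}
We have $W=\theta+\sigma\zeta$. Let $\cA$ be the event that $\zeta$ is
$\sigma$-safe. On $\cA$, each $e^{z_v}$ and their sum have arguments in
$[-\frac12,\frac12]$ throughout the disc. So the softmax is holomorphic
there and has positive real part, and $\Re p_W$ is a probability vector.

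The event $\cA$ is invariant under $\zeta\mapsto e^{i\phi}\zeta$.
Averaging over $\phi$ and using the mean value property gives
$\E[\mathbf 1_{\cA}\Re p_W]=\PP(\cA)\,p_\theta$. The output law thus
dominates $\PP(\cA)\,p_\theta$.
\end{proof}

\begin{remark}[Why the stored network cannot be used directly]
\label{rem:plugin}
Take the binary logit $n^{-1/2}\sum_i\varphi((Wh)_i)$, with SiLU
activation, $\norm h=\sqrt n$ and $W=0$. Its true value is $0$. Under
real weight noise $\sigma=\delta/\sqrt n$, with $\delta\le1$, it has
mean $\sqrt n\,\E\varphi(\delta g)\asymp\delta^2\sqrt n$ and standard
deviation $O(\delta)$. Ordinary sampling from $Z$ therefore needs
$\frac14\log_2n-O(1)$ bits. Theorem~\ref{thm:one} reaches error $1/n$
with $\frac12\log_2\log n+O(1)$ bits.
\end{remark}

\section{Sampling up to the Spectral Threshold}
\label{sec:main}

One could generate $T$ tokens by splitting $Z$ into $T$ independent
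copies and applying Theorem~\ref{thm:one} to each. That charges every
token in every direction, and requires $T\sigma^2\kappa^2\ll1$. The next
theorem charges a token only its FIM.

\begin{theorem}[Spectral threshold]
\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$\eta\in(0,1)$, $\eps\in(0,\frac12)$ and $k\in\mathbb N$, and put
\[
 \ell=\log\frac{dN|\Vocab|T}{\eps},\qquad
 \rho=C_0\,\eta^{-3}k\,\ell^3\sqrt T\,\sigma^2\kappa^2 .
\]
If $\rho\le\frac12$, there is a sampler whose error, at every $\theta$
where the model is $(\kappa,N)$-stable, is at most
\begin{equation}
 18\,P_\theta\bigl(k\sigma^2\lmax(F_{1:T})>1-\eta\bigr)+\rho^k+\eps .
 \label{eq:main}
\end{equation}
\end{theorem}

Taking $k=1$ gives the threshold $\sigma^2\lmax=1$. Taking $k$
logarithmic in $1/\eps$ gives high accuracy.

We use three facts in the proof. The first is Gaussian
hypercontractivity \cite{janson}: a polynomial $Q$ of degree $m\le3$ in
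Gaussian variables has $\norm Q_{L^p}\le Cp^{m/2}\norm Q_{L^2}$ for
$p\ge2$.

The second is from Tropp \cite[Section~2]{tropp}. Let $X_j$ be adapted
and $V_j$ predictable, both positive semidefinite $d\times d$ matrices,
with $\E_{j-1}e^{\lambda X_j}\preceq I+\lambda V_j$ for some
$\lambda>0$. Then $\tr\exp(\lambda\sum_j(X_j-V_j))$ is a
supermartingale, and hence
\begin{equation}
 \PP\Bigl(\lmax\Bigl(\sum_jX_j\Bigr)\ge
 \lmax\Bigl(\sum_jV_j\Bigr)+r\Bigr)\le de^{-\lambda r}.
 \label{eq:tropp}
\end{equation}

The third is that real vectors $b_j$ and holomorphic polynomials $Q_j$
of degree at most $2$ satisfy
\begin{equation}
 \E\Bigl|\sum_j\ip{b_j}\zeta Q_j(\zeta)\Bigr|^2
 \le6\,\lmax\Bigl(\sum_jb_jb_j^\top\Bigr)\sum_j\E|Q_j(\zeta)|^2 .
 \label{eq:fock}
\end{equation}
Indeed, homogeneous holomorphic polynomials of different degrees are
orthogonal. One of degree $m$ with symmetric coefficient tensor $A$ has
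squared $L^2$ norm $2^mm!\norm A_{\mathrm{HS}}^2$. Symmetrization does
not increase the Hilbert--Schmidt norm, and
$\norm{\sum_jb_j\otimes A_j}_{\mathrm{HS}}^2
\le\lmax(\sum_jb_jb_j^\top)\sum_j\norm{A_j}_{\mathrm{HS}}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sampler draws a text from an approximate model that is exactly
efficient to first order. It then removes the remaining discrepancy by
one rejection step.

Let $\beta$ be the probability in \eqref{eq:main}. With $C_1$ a large
absolute constant, set
\[
 \Lambda=C_1\ell,\quad D=\lceil\log_2|\Vocab|\rceil\le\Lambda,\quad
 M=TD,\quad P=\frac1{k\sigma^2},\quad\gamma=\frac\eta{20},
\]
\[
 s^2=\frac9{\eta P},\qquad s_0=\frac1{\kappa\sqrt\Lambda},\qquad
 h=\frac s{s_0}.
\]
By choosing $C_0$ large after $C_1$, we may assume
\begin{equation}
 \Lambda^{3/2}\sqrt M\,h^2\le c_0\eta^2\rho,
 \label{eq:small}
\end{equation}
with $c_0$ as small an absolute constant as we need. In particular,
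$h^2$, $Mh^4$, $D\Lambda\kappa^2/P$ and $M\kappa^2h^2/P$ are all at most
$c_0\eta^2$.

\medskip\noindent\emph{Step 1: binary decisions.}
Place $\Vocab$ at the leaves of a binary tree of depth at most $D$. A
\emph{node} $\nu$ is a prefix together with an internal vertex of the
tree. A text is generated by at most $M$ bits $Y_\nu$, one for each node
visited. The log-odds of $Y_\nu$ are
\[
 a_\nu(w)=\log\sum_{v\text{ right of }\nu}e^{z_v(w)}
 -\log\sum_{v\text{ left of }\nu}e^{z_v(w)} .
\]
On a safe set, all summands have arguments in $[-\frac12,\frac12]$. So
$a_\nu$ is holomorphic there, with $|a_\nu-a_\nu(\theta)|\le2$ and
$\norm{\nabla a_\nu}\le3\kappa$. Put
\[
 b_\nu=\nabla a_\nu(\theta),\qquad v_\nu=\sg'(a_\nu(\theta)),\qquad
 G=\sum_\nu v_\nu b_\nu b_\nu^\top .
\]
Here and below, sums run over the visited nodes.

The score of a token is the sum of the martingale differences
$(Y_\nu-\sg(a_\nu(\theta)))b_\nu$ along its path. Hence the contribution
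$G_t$ of token $t$ to $G$ has conditional mean $F_t$. Also
$G_t\preceq3D\kappa^2I$. Apply \eqref{eq:tropp} with $X_t=G_t$,
$V_t=(1+\gamma)F_t$, $\lambda=\gamma/(3D\kappa^2)$ and $r=\gamma P$.
This gives
\begin{equation}
 P_\theta\bigl(\lmax(G)>(1-2\eta/3)P\bigr)\le\beta+de^{-\Lambda}.
 \label{eq:G}
\end{equation}

\medskip\noindent\emph{Step 2: the sampler.}
The sampler makes up to $k$ independent attempts and returns the first
accepted text. If none is accepted, it returns an arbitrary text. An
attempt is abandoned if its cost would cease to be $\preceq PI$. By
Lemma~\ref{lem:budget}, all attempts can be simulated from $Z$.

An attempt obtains three independent copies of variance $s^2$, at total
cost $(\eta P/3)I$. It adds imaginary noise to them to form
$W_i=\theta+s\zeta_i$, for $i=0,1,2$. At node $\nu$ it computes
\[
 \hat a=\Re a_\nu(W_0),\qquad\hat b=\Re\nabla a_\nu(W_1),\qquad
 \alpha=\sg(\hat a),\qquad u(w)=\ip{\hat b}{w-\Re W_0}.
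\]
By querying in direction $\hat b$ and subtracting a known drift, it
observes a Brownian motion with drift $u(\theta)$. It stops at the exit
time $\tau_\nu$ from $(-\alpha,1-\alpha)$, and sets $Y_\nu=1$ if the
exit is at the upper end.

For drift $u$, the upper exit has probability
$(1-e^{-2u\alpha})/(1-e^{-2u})$. So $Y_\nu$ has log-odds
$\tilde a_\nu(\theta)$, where, with $u=u(w)$,
\begin{equation}
 \tilde a_\nu(w)=u+\log\frac{\sinh(\alpha u)}{\sinh((1-\alpha)u)}
 =\hat a+u+\frac{2\alpha-1}6u^2+O(|u|^4).
 \label{eq:exit}
\end{equation}
The expansion is uniform in $\alpha\in(0,1)$ and complex $|u|\le1$.

When the text is complete, define
\[
 L(w)=\prod_\nu\frac{\sg((2Y_\nu-1)a_\nu(w))}
 {\sg((2Y_\nu-1)\tilde a_\nu(w))}.
\]
The attempt accepts with probability $(1-\rho)\Re L(W_2)$, truncated to
$[0,1]$.

We compare two laws for $\zeta_0,\zeta_1,\zeta_2$ and the text. Under
$\tP$ they come from an attempt with unlimited budget. Under $\PP$ the
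text has law $P_\theta$ and is independent of the $\zeta_i$. By
construction, $d\PP/d\tP=L(\theta)$.

\medskip\noindent\emph{Step 3: the discrepancy at one node.}
We drop the index $\nu$. If $\zeta$ is $s_0$-safe, then Cauchy's
estimates and the Schwarz lemma give, for $|\omega|\le2s$,
\begin{equation}
\begin{gathered}
 a(\theta+\omega\zeta)=a(\theta)+\omega\ip b\zeta+\omega^2H(\zeta)
 +O(h^3),\\
 |s\ip b\zeta|\le2h,\qquad|s^2H(\zeta)|\le2h^2,\qquad
 \norm{\nabla a(\theta+s\zeta)-b}\le6\kappa h,
\end{gathered}
\label{eq:cauchy}
\end{equation}
where $H(\zeta)=\frac12\zeta^\top\nabla^2a(\theta)\zeta$. By
hypercontractivity and the Paley--Zygmund inequality,
$|H|\ge\frac12\norm H_{L^2}$ with probability at least an absolute
constant. Safety fails with probability at most $Ne^{-\Lambda}$, which
is smaller. Hence $s^2\norm H_{L^2}\le4h^2$.

Call the node \emph{regular} if $\zeta_0$ and $\zeta_1$ are $s_0$-safe
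for its prefix and $|s\ip{\hat b-b}{\zeta_0}|\le12h^2$. Call it
\emph{fully regular} if, in addition, $\zeta_2$ is $s_0$-safe and
$|s\ip{\hat b-b}{\zeta_2}|\le12h^2$. Since $\hat b$ is independent of
$\zeta_0$ and $\zeta_2$, a fixed node fails to be fully regular with
probability at most $5Ne^{-\Lambda}$.

Let $e(w)=a(w)-\tilde a(w)$. At a regular node,
\[
 \hat a=a(\theta)+s\ip b{\Re\zeta_0}+O(h^2),\qquad
 u(\theta)=-s\ip b{\Re\zeta_0}+O(h^2).
\]
The first-order terms are $O(h)$ and cancel in \eqref{eq:exit}, so
$e(\theta)=O(h^2)$. Define the quadratic polynomial
\[
 Q(\xi)=a(\theta)-\hat a-u(\theta)+\ip{b-\hat b}\xi+H(\xi)
 -\frac{2\alpha-1}6\bigl(u(\theta)+\ip{\hat b}\xi\bigr)^2 .
\]
Its coefficients do not depend on $\zeta_2$. Since $s\kappa\le h$, a
regular node has
\begin{equation}
 \bigl(\E_{\zeta_2}|Q(2s\zeta_2)|^2\bigr)^{1/2}\le Ch^2 .
 \label{eq:Q}
\end{equation}
At a fully regular node, \eqref{eq:exit} and \eqref{eq:cauchy} give, for
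$|\omega|\le2s$,
\begin{equation}
 e(\theta+\omega\zeta_2)=Q(\omega\zeta_2)+O(h^3)=O(h^2).
 \label{eq:e}
\end{equation}

\medskip\noindent\emph{Step 4: $L$ is close to $1$ on a disc.}
Let $\cA_0$ be the event that all visited nodes are fully regular and
$\lmax(G)\le(1-2\eta/3)P$. Under $\PP$ the visited nodes are independent
of the $\zeta_i$. So Step~3 and \eqref{eq:G} give
$\PP(\cA_0^c)\le\beta+(5MN+d)e^{-\Lambda}$.

Work on $\cA_0$, with $w=\theta+\omega\zeta_2$ and $|\omega|\le2s$. The
factor of $L$ at $\nu$ has a holomorphic logarithm, equal to
$(Y_\nu-\sg(a_\nu(w)))e_\nu(w)+O(h^4)$. Moreover
$\sg(a_\nu(w))=\sg(a_\nu(\theta))+v_\nu\ip{b_\nu}{\omega\zeta_2}
+O(h^2)$. By \eqref{eq:e},
\begin{equation}
 \log L(w)=\sum_\nu\bigl(Y_\nu-\sg(a_\nu(\theta))\bigr)e_\nu(w)
 -\sum_\nu v_\nu\ip{b_\nu}{\omega\zeta_2}Q_\nu(\omega\zeta_2)
 +O(Mh^4).
 \label{eq:logL}
\end{equation}

Take $\omega=2s$. In the first sum, delete the terms at nodes that are
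not fully regular; this changes nothing on $\cA_0$. Given the $\zeta_i$,
the result is a $\PP$-martingale with increments $O(h^2)$. Its
$L^\Lambda$ norm is therefore at most $C\sqrt{\Lambda M}\,h^2$.

For the second sum, condition instead on the text, $\zeta_0$ and
$\zeta_1$. We may assume that all visited nodes are regular and that
$\lmax(G)\le P$. The sum is then a cubic polynomial in $\zeta_2$. By
\eqref{eq:fock}, \eqref{eq:Q} and $v_\nu^2\le v_\nu$, its $L^2$ norm is
at most $Cs\sqrt{PM}\,h^2=3C\sqrt{M/\eta}\,h^2$. Hypercontractivity and
\eqref{eq:small} now yield
\[
 \bigl\lVert\mathbf 1_{\cA_0}\log L(\theta+2s\zeta_2)
 \bigr\rVert_{L^\Lambda(\PP)}
 \le C\Lambda^{3/2}\sqrt{M/\eta}\,h^2\le\rho/12 .
\]

Rotating $\zeta_2$ by a phase preserves both $\PP$ and $\cA_0$. So the
same bound holds at every point of the circle $|\omega|=2s$. By Cauchy's
formula, the supremum of $|\log L|$ over $|\omega|\le s$ is at most
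twice its average over that circle. Define
\[
 \cA=\cA_0\cap\Bigl\{\sup_{|\omega|\le s}
 |\log L(\theta+\omega\zeta_2)|\le\rho/2\Bigr\}.
\]
The inequalities of Minkowski and Markov give
\begin{equation}
 \PP(\cA^c)\le\beta+(5MN+d+1)e^{-\Lambda}.
 \label{eq:A}
\end{equation}

To transfer this bound to $\tP$, let $\tP^\circ$ draw bits as $\tP$ does
at regular nodes, and with their true probabilities elsewhere. Then
$\tP^\circ(\cA)=\tP(\cA)$. At every node, the log-odds under $\PP$ and
$\tP^\circ$ differ by $O(h^2)$. So $\log(d\PP/d\tP^\circ)$ is a
$\tP^\circ$-martingale with increments $O(h^2)$, plus $O(Mh^4)$. By
Azuma's inequality and \eqref{eq:small}, it is at least $-\log2$ except
with probability $e^{-\Lambda}$. Therefore
\begin{equation}
 \tP(\cA^c)\le2\PP(\cA^c)+e^{-\Lambda}.
 \label{eq:transfer}
\end{equation}

\medskip\noindent\emph{Step 5: the cost.}
Let $0<\mu\le1$. For zero drift, the exit time from $(-\alpha,1-\alpha)$
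satisfies
\[
 \E e^{\mu\tau}-1
 =\frac{\cos(\sqrt{2\mu}\,(\alpha-\frac12))}{\cos\sqrt{\mu/2}}-1
 \le\frac{\mu\,\alpha(1-\alpha)}{\cos\sqrt{\mu/2}} .
\]
With drift $u$, the Girsanov density at the exit time is at most
$e^{|u|}$, so the bound grows by at most this factor.

At a regular node we have $|u(\theta)|\le Ch$,
$\norm{\hat b_\nu}\le3\kappa$ and $\alpha(1-\alpha)\le e^{Ch}v_\nu$.
Thus \eqref{eq:tropp} applies under $\tP$ with
\[
 X_\nu=\tau_\nu\hat b_\nu\hat b_\nu^\top,\qquad
 V_\nu=(1+\gamma)v_\nu\hat b_\nu\hat b_\nu^\top,\qquad
 \lambda=\frac\gamma{9\kappa^2},\qquad r=\gamma P,
\]
where both matrices are set to $0$ at nodes that are not regular. On
$\cA$ we have $\norm{\hat b_\nu-b_\nu}\le6\kappa h$, and so
\[
 \sum_\nu V_\nu\preceq(1+\gamma)^2G+C\gamma^{-1}M\kappa^2h^2I
 \preceq(1-2\eta/3+4\gamma)PI .
\]
Adding $r$ and the cost of the three copies leaves the total below $P$.
Hence
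\begin{equation}
 \tP(\cA\text{ holds and the budget is exceeded})\le de^{-\Lambda}.
 \label{eq:cost}
\end{equation}

\medskip\noindent\emph{Step 6: the law of the output.}
On $\cA$, the number $(1-\rho)\Re L(W_2)$ already lies in $[0,1]$. Both
$\cA$ and $\tP$ are invariant under phase rotations of $\zeta_2$. So the
mean value property gives, for each text $y$,
\[
 \tP(\cA,\ \text{text}=y,\ \text{accept})
 =(1-\rho)\,\widetilde\E\bigl[L(\theta);\ \cA,\ \text{text}=y\bigr]
 =(1-\rho)\,\PP(\cA,\ \text{text}=y).
\]
Let $m(y)$ be the probability that an attempt with limited budget
accepts $y$. By \eqref{eq:A}--\eqref{eq:cost}, for $C_1$ large,
\[
 \Delta:=\norm{m-(1-\rho)P_\theta}_{\ell^1}
 \le\PP(\cA^c)+\tP(\cA^c)+de^{-\Lambda}\le3\beta+\eps/6 .
\]

An attempt fails with some probability $\rho'\ge\rho-\Delta$. Let
$S(r)=1+r+\dots+r^{k-1}$ and $S_*=S(\min\{\rho,\rho'\})$. Since
$\rho\le\frac12$, we have $S(\rho)-4\Delta\le S_*\le2$. Both $P_\theta$
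and the output law dominate the measure $S_*\min\{m,(1-\rho)P_\theta\}$.
Its mass is at least $S_*(1-\rho-\Delta)\ge1-\rho^k-6\Delta$. This
proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Bits per weight]
\label{cor:bits}
Let the model be $(\kappa,N)$-stable at $\theta$, with $R\kappa\ge1$.
Suppose $\lmax(F_{1:T})\le\lambda$ with probability at least $1-\eps$.
Then error $20\eps$ is attained whenever
\[
 q\ge\tfrac12\log_2\bigl(R^2\max\{\lambda,\kappa^2\sqrt T\}\bigr)
 +2\log_2\ell+C .
\]
\end{corollary}

\begin{proof}
Take $\eta=\frac12$ and $k=\lceil\log_2(1/\eps)\rceil=O(\ell)$. The
condition on $q$ gives $k\sigma^2\lambda\le\frac12$ and
$\rho\le\frac12$.
\end{proof}

\section{Sharpness of the Threshold and of Its Range}
\label{sec:sharp}

We first show that no stable model can be sampled once the budget is
overdrawn in a fixed direction. If $F_{1:T}$ concentrates in operator
norm, that direction can be taken to be the dominant eigenvector of its
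mean.

\begin{theorem}[Impossibility above the threshold]
\label{thm:converse}
For all $\eta,\beta\in(0,1)$ there are $a,c>0$, depending on nothing
else, with the following property. Let the model be $(\kappa,N)$-stable
at $\theta$, with $\sqrt T\sigma^2\kappa^2\le c$. Suppose a unit vector
$u\in\mathbb R^d$ satisfies
\[
 P_\theta\bigl(\sigma^2u^\top F_{1:T}u>1+\eta\bigr)\ge\beta .
\]
Then every sampler has error at least $c$ at $\theta$ or at
$\theta'=\theta+a\sigma u$.
\end{theorem}

\begin{proof}
We choose $a$ at the end, and take $c$ small in terms of $a$, $\eta$ and
$\beta$. Put $\delta=\sigma\kappa$. Let $t_*$ be the first $t$ with
$\sigma^2u^\top F_{1:t}u>1+\eta$, or $T$ if there is none.

Let $X_t$ be the log-likelihood ratio of $\theta'$ to $\theta$ for token
$t$, and let $w_t$ be its conditional variance under $P_\theta$.
Cauchy's estimates on the safe ball give
\[
 X_t=a\sigma\ip u{\nabla\log p_\theta}+O(a^2\delta^2)=O(a\delta).
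\]
Since $\E_{t-1}e^{X_t}=1$, we have
$\E_{t-1}X_t=-\frac12(1+O(a\delta))w_t$. By Minkowski's inequality,
\[
 \Bigl(\sum_{t\le t_*}w_t\Bigr)^{1/2}
 =a\sigma(u^\top F_{1:t_*}u)^{1/2}+O(a^2\delta^2\sqrt T).
\]
One token adds $O(\delta^2)$ to $\sigma^2u^\top F_{1:t}u$. So for small
$c$ we always have $\sum_{t\le t_*}w_t\le3a^2$. Whenever the level
$1+\eta$ is crossed, we also have
$\sum_{t\le t_*}\E_{t-1}X_t\le-(1+\eta/2)a^2/2$.

By Chebyshev's inequality, there is an event $E$, determined by time
$t_*$, with $P_\theta(E)\ge\beta/2$ and
\[
 P_{\theta'}(E)\le\exp\bigl(Aa-(1+\eta/2)a^2/2\bigr),
\]
where $A$ depends only on $\beta$.

Suppose a sampler has error at most $\beta/4$ at $\theta$. It then
outputs a text in $E$ with probability at least $\beta/4$. At
$Z=\theta+\sigma g$, the likelihood ratio of $\theta'$ to $\theta$ is
$\exp(a\ip ug-a^2/2)$. Enlarge $A$ so that $\PP(\ip ug<-A)\le\beta/8$.
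At $\theta'$ the sampler then outputs a text in $E$ with probability at
least $\frac\beta8\exp(-Aa-a^2/2)$. For $a$ large this is more than
twice the bound on $P_{\theta'}(E)$, which proves the claim.
\end{proof}

Next we show that the restriction $T\lesssim(\sigma\kappa)^{-4}$ is
necessary. Beyond it, the tokens reveal quadratic functions of the
weights more accurately than $Z$ does.

\begin{proposition}[The fourth-power barrier]
\label{prop:barrier}
There are absolute constants $\kappa$, $N$ and $C$ with the following
property. Let $\sigma\le1$, $T\ge C\sigma^{-4}$ and $\eta>0$. Then there
are a model and a finite set of weights, at each of which the model is
$(\kappa,N)$-stable and $\sigma^2\lmax(F_{1:T})\le\eta$, such that every
sampler has error at least $\frac13$ at one of them.
\end{proposition}

\begin{proof}
Let $\theta=(\theta_1,\theta_2)\in\mathbb R^n\times\mathbb R^n$. Let the
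tokens be independent bits with logit $\ip{\theta_1}{\theta_2}/\sqrt n$.
For complex Gaussians, $\ip{\zeta_1}{\zeta_2}/\sqrt n$ and
$\norm\zeta^2/n$ have exponential tails, uniformly in $n$. It follows
that the model is stable, with absolute constants, wherever
$\norm\theta\le\sqrt n$.

Take the weights $0$ and $\theta^\xi=(r\xi,r\xi)$ for
$\xi\in\{\pm1\}^n$, where $r^2=\sigma^2/(4\sqrt n)$. At all of them,
$\lmax(F_{1:T})\le Tr^2/2$, which tends to $0$ as $n\to\infty$.

The logit is $0$ at $\theta=0$, and $\sigma^2/4$ at every $\theta^\xi$.
For $C$ large, the two laws of the text are therefore at distance at
least $0.9$. On the other hand, for uniform $\xi$, the $\chi^2$
divergence of the law of $Z$ from its law at $\theta=0$ is
\[
 \cosh(2r^2/\sigma^2)^n-1\le e^{1/8}-1 .
\]
So these two laws of $Z$ are at distance less than $0.2$. By the
triangle inequality, some error is at least $0.35$.
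\end{proof}

\section{Lower Bounds for Every Quantizer}
\label{sec:codes}

So far the quantizer has been fixed. A general \emph{$q$-bit code} has a
shared random seed, an encoder that maps $\theta$ and the seed to a
message in $\{0,1\}^{qd}$, and a randomized decoder that sees the
message, the seed and the prompt.

We test codes on a single logistic unit. The weights are
$\theta\in[-1,1]^d$ and the prompt is $x\in\mathbb R^d$ with
$\norm x\le2$. The tokens are independent bits of mean
$\sg(\ip x\theta)$. This model is $(6,1)$-stable, and
$\lmax(F_{1:T})\le T$. Let $\eps^*(q,d,T)$ be the least worst-case error
of any $q$-bit code.

\begin{theorem}[Optimality among all codes]
\label{thm:codes}
There is an absolute constant $C$ such that, for all $q\ge2$:
\begin{enumerate}[label=(\alph*)]
\item $\exp(-C4^q)\le\eps^*(q,d,1)\le\exp(-(2^q-1)^2/144)$ for all
sufficiently large $d$;
\item $\eps^*(q,d,T)\ge\frac13$ whenever $T\ge C4^q$ and $d\ge Cq$.
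\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) is Theorem~\ref{thm:one}. For the lower bounds,
draw $\theta$ uniformly from the cube, and draw $x\sim N(0,I/d)$
independently. Then $\norm x\le2$ and $\norm\theta\ge\sqrt d/2$, except
with probability $Ce^{-cd}$. Let $\mathcal M$ denote the message together
with the seed. Let $\theta'$ be a conditionally independent copy of
$\theta$ given $\mathcal M$, and let $r$ be the cosine of the angle
between $\theta$ and $\theta'$.

With $s=2^{-q}/12$, we claim that
\begin{equation}
 \PP(r^2>1-s^2)\le2^{-d}\bigl(1+2^{q+2}\sqrt d\bigr).
 \label{eq:overlap}
\end{equation}
Fix the seed. The cells of the encoder with relative volume below
$2^{-(q+1)d}$ have total relative volume at most $2^{-d}$. For given
$\theta$, the points of the cube with $r^2>1-s^2$ lie in a cylinder of
length $2\sqrt d$ and radius $s\sqrt d$. Its volume, divided by that of
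the cube, is at most $\sqrt d\,(3s)^{d-1}$. Dividing by $2^{-(q+1)d}$
gives \eqref{eq:overlap}.

(a) Let $\psi(\mathcal M,x)\in[0,1]$ be the probability that the decoder
outputs $1$. Put $g=\sqrt d\,\ip x\theta/\norm\theta$, and define $g'$
from $\theta'$ in the same way. Given $\theta$ and $\theta'$, these are
standard normal with correlation $r$. For the $k$th orthonormal Hermite
polynomial $H_k$, the Cauchy--Schwarz inequality gives, as $d\to\infty$,
\[
 |\E\,\psi H_k(g)|^2
 \le\E\bigl[\E[H_k(g)\mid\mathcal M,x]^2\bigr]
 =\E H_k(g)H_k(g')=\E r^k\le e^{-s^2k/2}+o(1).
\]
Suppose the code has error $\eps$. Since $\norm\theta^2/d\to\frac13$,
the number $\E\,\psi H_k(g)$ is within $\eps+o(1)$ of
$c_k=\E\,\sg(g/\sqrt3)H_k(g)$.

The derivative of $t\mapsto\sg(t/\sqrt3)$ has Fourier transform
$\chi(y)=\sqrt3\pi y/\sinh(\sqrt3\pi y)\ge e^{-\sqrt3\pi|y|}$. For odd
$k$, Gaussian integration by parts gives
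\[
 |c_k|=\frac1{2\pi\sqrt{k!}}\int y^{k-1}\chi(y)e^{-y^2/2}\,dy
 \ge e^{-C_2\sqrt k},
\]
with $C_2\ge1$ absolute. For the last step, restrict the integral to
$[\sqrt k,\sqrt k+1]$ and use Stirling's formula. Hence
\[
 \eps\ge e^{-C_2\sqrt k}-e^{-s^2k/4}-o(1).
\]
The least odd $k$ with $\sqrt k\ge8C_2/s^2$ gives the lower bound.

(b) Let $t=\ip x\theta$ and $t'=\ip x{\theta'}$. Given $\theta$ and
$\theta'$, the difference $t-t'$ is normal with standard deviation
$\norm{\theta-\theta'}/\sqrt d$. By \eqref{eq:overlap}, this is at least
$s/2$ with probability at least $0.98$, once $d\ge Cq$. So any
randomized estimator $\hat t$ based on $(\mathcal M,x)$ satisfies
\[
 \PP(|\hat t-t|\le s/100)^2\le\PP(|t-t'|\le s/50)\le\tfrac1{16}.
\]
In contrast, given $T\ge C4^q$ true tokens, the logit of their empirical
frequency is within $s/100$ of $t$ with probability at least $\frac34$.
Applying this estimator to the decoder's output shows that its error is
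at least $\frac12-\PP(\norm x>2)\ge\frac13$.
\end{proof}

\section{Limitations}
\label{sec:limitations}

First, the error is averaged over the quantizer's seed, and the prompt
must be independent of that seed. This preserves the expected value of
every bounded score on each prompt. It does not say that a fixed
checkpoint has the original perplexity. For a joint guarantee over
several responses from one stored copy, $T$ must count all their tokens.

Second, stability requires analytic operations, which excludes ReLU and
hard routing. In Corollary~\ref{cor:wide} the constant can grow rapidly
with the depth and the number of heads, and attention scores are scaled
by $1/n$. With the scaling $1/\sqrt n$ the same argument applies, but
its worst-case bound on $R\kappa$ grows with the width.

Third, Theorem~\ref{thm:converse} requires the excess information to
occur in a fixed direction with probability bounded below.
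Section~\ref{sec:sharp} concerns samplers that see only $Z$. Only
Section~\ref{sec:codes} covers all codes, and it is sharp only up to an
additive constant in $q$.

Fourth, the sampler of Theorem~\ref{thm:main} uses exact arithmetic,
gradients and Brownian exit times. We have not optimized its constants
or running time, and we report no experiments.

\section{Conclusion}

For stable networks and lengths up to about $(\sigma\kappa)^{-4}$, a
quantized copy can reproduce the law of full-precision text until
$\sigma^2\lmax(F_{1:T})$ reaches $1$. Both the threshold and the range
are sharp, and accuracy and parameter count cost only doubly
logarithmically many further bits. This gives the dominant eigenvalue
studied in \cite{source} an operational meaning. It remains open to find
the right statistic beyond the fourth-power barrier, and to determine
the corresponding bit-width for ReLU networks.

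\end{document}
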